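# Optimal rates for monotone equilibrium problems without Lipschitz-type conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient and linesearch algorithms for an equilibrium problem solve convex programs built from the sections $f(x,\cdot)$ of a bifunction. We determine their best possible dimension-free rate when $f$ is continuous and monotone, the feasible set is bounded, and the Lipschitz-type condition is dropped. If the squares in that condition are replaced by a nondecreasing $\omega$ with $\omega(t)/t^2$ nonincreasing, a self-adaptive algorithm that knows only the diameter $D$ has dual gap at most $10\,\omega(D/\sqrt N)$ after $N$ iterations. Our main result is a matching lower bound on a ball of an infinite-dimensional Hilbert space. It holds for randomized methods that read, in each round, all sections over a compact set. The rate $N^{-1/2}$ is optimal even when $f$ is Lipschitz continuous in both variables. We also obtain the optimal rate for convex–concave games under every mixed modulus of continuity (with hard instances on nonnegative parts of balls), the cost of evaluating a resolvent for power moduli, and rates for split problems whose monotone bifunctions are concave in the first variable.

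*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 65K10, 90C47, 90C60.

*Keywords.* equilibrium problem, split problem, Lipschitz-type condition, self-adaptive algorithm, lower complexity bound.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $f\colon C\times C\to\mathbb R$ asks for $x^*\in C$ such that

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1}$$

Its solution set is denoted by $\mathrm{Ep}(C,f)$. Convex programs, variational inequalities and zero-sum games all have this form [2].

The basic step of most algorithms for (1) is the auxiliary problem

$$\min_{u\in C}\Big\{f(x,u)+\frac{\beta}{2}\|u-v\|^2\Big\}. \tag{2}$$

The extragradient method [11] solves two such problems per iteration. Its analysis rests on the Lipschitz-type condition of Mastroeni [6],

$$f(x,z)-f(x,y)-f(y,z)\le c\|x-y\|^2+c\|y-z\|^2. \tag{3}$$

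For monotone $f$, this condition gives the rate $1/N$, as in [8]. Since (3) can fail for Lipschitz continuous bifunctions, it is often replaced by a linesearch. Zheng, Gogoasa and Yin [17], continuing [15], follow this route for the split problem

$$x^*\in \mathrm{Ep}(C,\phi_1)\cap\mathrm{Fix}(\varphi),\qquad Ax^*\in \mathrm{Ep}(Q,\phi_2)\cap\mathrm{Fix}(\psi), \tag{4}$$

with pseudomonotone $\phi_1,\phi_2$ and Lipschitz pseudocontractive $\varphi,\psi$. They prove weak convergence without (3) and without knowing the Lipschitz constants of $\varphi$ and $\psi$. This raises a question: what does it cost to give up (3), and can a better linesearch, or a better use of (2), recover the loss?

The classical lower bounds do not answer it. The bound $N^{-1/2}$ of Nemirovsky and Yudin [9] concerns local information about a nonsmooth convex function $u$. The bifunction $u(y)-u(x)$ is revealed by a single section. The bifunction $\langle u'(x),y-x\rangle$ is discontinuous, and smoothing it gives a Lipschitz constant that grows with $N$. The saddle point lower bounds in [5, 10, 16] use bilinear or smooth couplings, which satisfy (3). Those of [14] allow proximal steps but concern minimization of sums. In the other direction, exact subproblems do give the rate $1/N$ for games that are nonsmooth in one variable, provided the gradient in the other is jointly Lipschitz [3]. To our knowledge, the optimal rate for Lipschitz continuous monotone bifunctions, and for Lipschitz convex–concave games, was only known to lie between $1/N$ and $N^{-1/2}$.

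We close this gap as part of a result for all moduli. If $ct^2$ in (3) is replaced by a modulus $\omega(t)$, the optimal dual gap for monotone bifunctions on an infinite-dimensional ball of radius $R$ after $N$ rounds is

$$\omega\big(R/\sqrt N\big),\quad\text{up to absolute constants.}$$

One round may contain a whole linesearch, any finite number of problems (2) in parallel, or the exact solution of (1) on a finite-dimensional part of $C$. The lower bound $N^{-1/2}$ holds for bifunctions that are Lipschitz continuous on all of $H\times H$.

The lower bound is our main contribution. Hiding coordinates behind small increasing offsets is an idea from [7, 9]. The new ingredient is a bifunction built from running minima of these coordinates, modelled on the classical game in which the larger number wins. It is monotone and regular, yet an entire section discloses only one new coordinate. The upper bound is essentially known: it follows the universal mirror-prox analysis of [13], and our step rule adapts that of [12]. We include its short proof.

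## 2. Preliminaries

Write $t_+=\max\{t,0\}$ and $\chi(t)=\min\{1,t\}$. Let $\mathcal M(C)$ be the class of continuous bifunctions $f\colon C\times C\to\mathbb R$ such that, for all $x,y\in C$,

(i) $f(x,x)=0$;

(ii) $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$;

(iii) $f(x,\cdot)$ is convex.

We call $f$ *skew* if equality holds in (ii). The *dual gap* is

$$G_f(x)=\sup_{y\in C}f(y,x)\ge 0 .$$

By (ii), $G_f(x)\le\sup_{y\in C}(-f(x,y))$. Hence our lower bounds also apply to the primal gap.

A *modulus* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ for which $\omega(t)/t^2$ is positive and nonincreasing on $(0,\infty)$. Thus

$$\omega(r)\chi(t/r)^2\le\omega(t)\le\omega(r)(1+t^2/r^2),\qquad t\ge0,\ r>0. \tag{5}$$

We say that $f$ is *of type $\omega$* if, for all $x,y,z$ in its domain,

$$f(x,z)-f(x,y)-f(y,z)\le\omega(\|x-y\|)+\omega(\|y-z\|). \tag{6}$$

There are two main examples.

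- Condition (3) means type $ct^2$.
- Let $\sigma$ be a concave modulus with $\sigma(0)=0$. If $|f(x,z)-f(y,z)|\le\sigma(\|x-y\|)$ for all $x,y,z$, then $f$ is of type $2\sigma$, because $-f(x,y)=f(y,y)-f(x,y)$. This covers Lipschitz and Hölder continuous bifunctions.

The *mixed difference* of a function of two variables is

$$\Delta f(x,x';y,y')=f(x,y)-f(x,y')-f(x',y)+f(x',y').$$

The left side of (6) equals $\Delta f(x,y;z,y)$. A *mixed modulus* is a nonnegative function $\Omega(t,s)$, nondecreasing in each variable, such that $\Omega(t,s)/(ts)$ is positive and nonincreasing in each variable for $t,s>0$. We say that $f$ has mixed modulus $\Omega$ if $|\Delta f(x,x';y,y')|\le\Omega(\|x-x'\|,\|y-y'\|)$.

When $H$ is infinite-dimensional, we fix an orthonormal sequence $(e_i)$ and set

$$x[i]=\langle x,e_i\rangle,\quad P=\{x:x[i]\ge0\ \forall i\},\quad B_R=\{x:\|x\|\le R\},\quad B_R^+=B_R\cap P .$$

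An *$N$-round method* works as follows on an unknown bifunction with known domain $E\times E$.

- In round $t=1,\dots,N$, it chooses a nonempty compact set $K_t\subset E$ and receives the restriction of $f$ to $K_t\times E$.
- It then returns a point $\hat x\in E$. We put $K_{N+1}=\{\hat x\}$.

Its choices may depend arbitrarily on the earlier answers and on a random seed. We require only that, for each fixed $f$, the numbers $\max_{x\in K_t}|x[i]|$ be measurable functions of the seed. For instance, Steps 2–4 of [17, Algorithm 3.1] take two rounds, one at a point and one on a segment.

**Lemma 2.1** (see [1]). *Let $u\colon C\to\mathbb R$ be convex and $\beta\ge0$. If $y$ minimizes $u+\frac\beta2\|\cdot-x\|^2$ over $C$, then*

$$u(z)+\tfrac\beta2\|z-x\|^2\ge u(y)+\tfrac\beta2\|y-x\|^2+\tfrac\beta2\|z-y\|^2,\quad\forall z\in C.$$

**Lemma 2.2** ([2, 4]). *Let $f\in\mathcal M(C)$. Then $\mathrm{Ep}(C,f)=\{x\in C:G_f(x)=0\}$. For $v\in H$ and $\mu>0$, there is a unique $z\in C$, the resolvent of $f$ at $v$, such that*

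$$f(z,y)+\mu\langle z-v,y-z\rangle\ge0,\quad\forall y\in C. \tag{7}$$

## 3. Main results

We begin with the algorithm. Let $f\in\mathcal M(C)$, and let $D>0$ be an upper bound for the diameter of $C$.

**Algorithm 3.1.** *Choose $x_0\in C$, and set $\beta_0=0$ and $n=0$.*

*Step 1. Compute*

$$y_n\in\arg\min_{u\in C}\Big\{f(x_n,u)+\frac{\beta_n}2\|u-x_n\|^2\Big\}.$$

*Step 2. Compute*

$$x_{n+1}\in\arg\min_{u\in C}\Big\{f(y_n,u)+\frac{\beta_n}2\|u-x_n\|^2\Big\}.$$

*Step 3. Put*

$$c_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1}),\qquad s_n=\|x_n-y_n\|^2+\|y_n-x_{n+1}\|^2,$$

$$\beta_{n+1}=\beta_n+\frac{(2c_n-\beta_ns_n)_+}{2D^2+s_n}. \tag{8}$$

*Increase $n$ by one and go to Step 1.*

The minimizers exist because $C$ is weakly compact. Each iteration takes two rounds.

**Proposition 3.2.** *If $f$ is of type $\omega$, then $\bar y_N=\frac1N\sum_{n<N}y_n$ satisfies*

$$G_f(\bar y_N)\le10\,\omega(D/\sqrt N),\quad\forall N\ge1 .$$

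*Proof.* Fix $u\in C$ and put $d_n=\|u-x_n\|^2\le D^2$. Apply Lemma 2.1 to Step 1 with $z=x_{n+1}$ and to Step 2 with $z=u$. Adding the results gives

$$-f(y_n,u)\le\frac{\beta_n}2(d_n-d_{n+1})+c_n-\frac{\beta_n}2s_n .$$

Since $s_n\le2D^2$, (8) gives $c_n-\beta_ns_n/2\le2D^2(\beta_{n+1}-\beta_n)$. Since $(\beta_n)$ is nondecreasing, summation by parts gives $\sum_{n<N}\beta_n(d_n-d_{n+1})\le D^2\beta_N$. By convexity and monotonicity,

$$Nf(u,\bar y_N)\le-\sum_{n<N}f(y_n,u)\le\tfrac52D^2\beta_N . \tag{9}$$

Let $r=D/\sqrt N$ and $b=2\omega(r)/r^2$. By (5) and (6), $2c_n\le4\omega(r)+bs_n$. If $\beta_{n+1}>\beta_n$, then

$$2D^2(\beta_{n+1}-\beta_n)=2c_n-\beta_{n+1}s_n\le4\omega(r)+(b-\beta_{n+1})s_n .$$

Hence $\beta_{n+1}\le\max\{b,\ \beta_n+2\omega(r)/D^2\}$ for all $n$. Therefore $\beta_N\le4N\omega(r)/D^2$, and (9) completes the proof. □

Next we construct the hard bifunctions. Let $H$ be infinite-dimensional. Fix an integer $M\ge2$ and set $\gamma=1/(4M)$. The functions

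$$\rho(x)=\sup_i\,(-x[i])_+,\qquad \pi(x)=(\rho(x)-1)_+$$

are convex and $1$-Lipschitz, and they vanish on $P$. Given distinct indices $i_1,\dots,i_k$, where $0\le k\le M$, put $m_0=1$ and

$$m_j(x)=\max\Big\{-1,\ \min\big\{1-2\rho(x),\ x[i_1]+\gamma,\ x[i_2]+2\gamma,\ \dots,\ x[i_j]+j\gamma\big\}\Big\}.$$

Let $q_j=m_{j-1}-m_j$. Then $q_j\ge0$ and $\sum_jq_j\le2$. Define

$$S_k(x,y)=\sum_{j=1}^kq_j(x)\big[m_{j-1}(x)+m_j(x)-m_{j-1}(y)-m_j(y)\big], \tag{10}$$

$$h_k(x,y)=S_k(x,y)+8\pi(y)-8\pi(x),\qquad x,y\in H,$$

$$h_k^+(x,y)=S_k(x,y)+\big(m_k(x)-m_k(y)\big)_+^2,\qquad x,y\in P.$$

To interpret (10), let $x\in P$ name the integer $j-1$ with probability $q_j(x)$, and the integer $k$ with probability $m_k(x)$. Up to a function of $m_k(x)$ and $m_k(y)$, the number $S_k(x,y)$ is the expected payoff when the larger integer wins.

**Lemma 3.3.** *We have $h_k\in\mathcal M(H)$ and $h_k^+\in\mathcal M(P)$. Moreover, $h_k^+$ is skew and jointly weakly continuous.*

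*Proof.* Both bifunctions are continuous and vanish on the diagonal. The second depends on finitely many coordinates, so it is jointly weakly continuous.

Put $u_j=m_j(x)-m_j(y)$. Since $u_0=0$,

$$S_k(x,y)+S_k(y,x)=\sum_{j=1}^k(u_{j-1}-u_j)(u_{j-1}+u_j)=-u_k^2 .$$

Thus $h_k$ is monotone and $h_k^+$ is skew.

For $j\ge1$, let $\tilde m_j$ be the inner minimum in the definition of $m_j$. It is concave. Recall that $x[i]\ge-\rho(x)$. If $\rho(x)\le1$, then $\tilde m_j(x)\ge-1$. If $\rho(x)>1$, then $\tilde m_j(x)=1-2\rho(x)$ and $m_j(x)=-1$. In both cases $m_j=\tilde m_j+2\pi$. Hence $2\pi-m_j$ is convex, and this is also true for $j=0$. Up to a constant, $h_k(x,\cdot)$ equals

$$\sum_{j}q_j(x)\big[(2\pi-m_{j-1})+(2\pi-m_j)\big]+\Big(8-4\sum_jq_j(x)\Big)\pi ,$$

which is convex. On $P$ every $m_j$ is concave, so both terms of $h_k^+(x,\cdot)$ are convex. □

The point of the next lemma is that its constants do not depend on $k$ or $M$.

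**Lemma 3.4.** *Let $t=\|x-x'\|$ and $s=\|y-y'\|$. Then:*

*(a1) for $h=h_k$ and for $h=h_k^+$, we have $|\Delta h(x,x';y,y')|\le26\,\chi(t)\chi(s)$;*

*(a2) $h_k$ is $40$-Lipschitz in each variable;*

*(a3) $h_k^+$ has modulus of continuity $4\chi$ in each variable.*

*Proof.* **Proof of (a1).** Put $u_j=m_j(x)-m_j(x')$ and $v_j=m_j(y)-m_j(y')$. Then $\Delta h_k=\Delta S_k=-\Lambda(u,v)$, where

$$\Lambda(u,v)=\sum_{j=1}^k(u_{j-1}-u_j)(v_{j-1}+v_j).$$

We have $|u_j|\le2\chi(t)$ and $\sum_j|u_{j-1}-u_j|\le4$, and similarly for $v$. Also $\Lambda(u,v)+\Lambda(v,u)=-2u_kv_k$. Therefore

$$|\Lambda(u,v)|\le16\chi(s),\qquad|\Lambda(u,v)|\le16\chi(t)+8\chi(t)=24\chi(t). \tag{11}$$

We claim that, in addition,

$$|\Lambda(u,v)|\le20\,ts. \tag{12}$$

Call $\alpha=(\alpha_0,\dots,\alpha_k)$ an *$a$-step sequence* if $\alpha_0=0$ and $\{1,\dots,k\}$ splits into intervals on which $\alpha$ is constant, with the squares of these constants, one for each interval, summing to at most $a^2$.

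*Step 1. The sequence $u$ is a convex combination of $\sqrt5\,t$-step sequences.* Set $w_1=m_1$ and $w_j(x)=\max\{-1,x[i_j]+j\gamma\}$ for $j\ge2$. Then $m_j=\min_{1\le l\le j}w_l$, and the vector $d=w(x)-w(x')\in\mathbb R^k$ satisfies $\|d\|^2\le4t^2+t^2$.

Divide $[0,1]$ into finitely many intervals in whose interiors the order of the coordinates of $w(x')+\theta d$ does not change. On one such interval, let $l(j)$ be the first index attaining the minimum of the first $j$ coordinates. The map $l$ is nondecreasing. Hence the derivative $(d_{l(j)})_j$ of the running minima with respect to $\theta$, preceded by a zero, is a $\|d\|$-step sequence. Integration over $\theta\in[0,1]$ proves the assertion.

*Step 2. If $\alpha$ is an $a$-step sequence and $\zeta$ is a $b$-step sequence, then $|\Lambda(\alpha,\zeta)|\le4ab$.* Let the intervals of $\alpha$ start at $j_1<\dots<j_J$ and carry the values $a_1,\dots,a_J$. With $a_0=0$,

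$$\Lambda(\alpha,\zeta)=\sum_{l=1}^J(a_{l-1}-a_l)\zeta_{j_l-1}+\sum_{l=1}^J(a_{l-1}-a_l)\zeta_{j_l}.$$

Set $\zeta_{k+1}=0$. Each of the two sums can be written as $\sum_{l=1}^Ja_l(\zeta_{\tau_{l+1}}-\zeta_{\tau_l})$ with $0\le\tau_1<\dots<\tau_{J+1}=k+1$. Regard $\{0\}$ and $\{k+1\}$ as two more intervals of $\zeta$. A nonzero difference joins two different intervals, and each interval is entered at most once and left at most once. Thus $\sum_l(\zeta_{\tau_{l+1}}-\zeta_{\tau_l})^2\le4b^2$. By the Cauchy–Schwarz inequality, each sum has absolute value at most $2ab$.

Step 1 also applies to $v$, so bilinearity gives (12). Use (12) when $t,s\le1$, and (11) otherwise. This yields $|\Delta S_k|\le24\chi(t)\chi(s)$.

On $P$, the functions $m_j$ are $1$-Lipschitz with values in $[0,1]$, so $|u_j|\le\chi(t)$ and $|v_j|\le\chi(s)$. The function $(a-b)_+^2$ has mixed modulus $2|a-a'||b-b'|$. Hence the additional term in $h_k^+$ contributes at most $2\chi(t)\chi(s)$.

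**Proof of (a2).** From (10), $|S_k(x,y)-S_k(x,y')|\le8s$. Together with (11), this gives

$$|S_k(x,y)-S_k(x',y)|\le|\Delta S_k(x,x';y,x)|+|S_k(x',x)|\le32t .$$

The terms containing $\pi$ add at most $8$ to each Lipschitz constant.

**Proof of (a3).** On $P$ we have $\sum_jq_j\le1$. Each of the two terms of $h_k^+(x,\cdot)$ therefore changes by at most $2\chi(s)$. The estimate in the first variable follows because $h_k^+$ is skew. □

**Lemma 3.5.** *Let $M>N\ge1$ and $\eta\in(0,1)$. Consider an $N$-round method that accepts all the bifunctions $h_k$. There are distinct indices $i_1,\dots,i_M$ such that, with probability at least $1-\eta$, its output on $h_M$ satisfies*

$$|\hat x[i_j]|\le\gamma/2,\qquad N<j\le M. \tag{13}$$

*The same holds for the bifunctions $h_k^+$, restricted to any fixed subset of $P$.*

*Proof.* **Step 1.** We show that, for $1\le t\le k$,

$$|x[i_j]|\le\gamma/2\ \text{ for } t\le j\le k\quad\Longrightarrow\quad h_k(x,\cdot)=h_t(x,\cdot), \tag{14}$$

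and likewise for $h^+$. For $t<j\le k$, we have

$$x[i_j]+j\gamma\ge(t+\tfrac12)\gamma\ge x[i_t]+t\gamma .$$

Thus $m_j(x)=m_t(x)$ and $q_j(x)=0$, so $S_k(x,\cdot)=S_t(x,\cdot)$. This proves (14). If $y\in P$ and $j>t$, then also $y[i_j]+j\gamma>m_t(x)$. Hence $(m_k(x)-m_k(y))_+=(m_t(x)-m_t(y))_+$, which proves the version for $h^+$. The rest of the argument is the same for both families.

**Step 2.** Let $K_t^{(k)}$ be the set chosen in round $t$ when the method runs on $h_k$. All these runs use the same seed.

Suppose that $i_1,\dots,i_{k-1}$ have been fixed. For each seed, the union of the sets $K_t^{(k-1)}$ with $t\le\min\{k,N+1\}$ is compact. Hence $x[i]\to0$ uniformly on it as $i\to\infty$. Pointwise convergence in the seed implies convergence in probability. We can therefore fix a new index $i_k$ for which the event

$$E_k=\big\{|x[i_k]|\le\gamma/2\ \text{ for all } x\in K_t^{(k-1)},\ t\le\min\{k,N+1\}\big\}$$

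has probability at least $1-\eta/M$.

**Step 3.** Take a seed in $E_1\cap\dots\cap E_M$. We prove by induction on $t\le N+1$ that $K_t^{(k)}$ is the same set $K_t$ for all $k\ge t-1$. This is clear for $t=1$.

Whenever the assertion holds for $t$, we have $K_t=K_t^{(j-1)}$ for $j\ge t$, and so

$$|x[i_j]|\le\gamma/2,\qquad x\in K_t,\ t\le j\le M. \tag{15}$$

By (14), the answer to $K_t$ is then the same for all $h_k$ with $k\ge t$. If the assertion holds for $1,\dots,t$, the runs with $k\ge t$ thus have identical first $t$ rounds, and they choose the same next set. This completes the induction. Finally, (15) with $t=N+1$ is (13). □

**Theorem 3.6.** *Let $H$ be infinite-dimensional, $R,L>0$, $N\ge1$, $\eta\in(0,1)$ and $r=R/\sqrt{N+2}$. Let $\omega$ be a modulus, and let $\sigma$ be a concave modulus with $\sigma(0)=0$. For each class below and every $N$-round method for that class, some $f$ in the class satisfies the stated bound with probability at least $1-\eta$.*

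*(i) $C=B_R$, and $f\in\mathcal M(H)$ is of type $\omega$: $\ G_f(\hat x)\ge\omega(r)/26$.*

*(ii) $C=B_R$, and $f\in\mathcal M(H)$ is $L$-Lipschitz in each variable: $\ G_f(\hat x)\ge Lr/80$.*

*(iii) $C=B_R^+$, and $f\in\mathcal M(C)$ is skew, jointly weakly continuous and of type $\omega$: $\ G_f(\hat x)\ge\omega(r)/26$.*

*(iv) $C=B_R^+$, and $f\in\mathcal M(C)$ is skew, jointly weakly continuous and has modulus of continuity $\sigma$ in each variable: $\ G_f(\hat x)\ge\sigma(r)/8$.*

*For $N\ge2$, Algorithm 3.1 attains all four bounds up to an absolute factor.*

*Proof.* Let $M=N+2$ and $f(x,y)=\lambda h(x/r,y/r)$. Here $h=h_M$ in (i) and (ii), and $h=h_M^+$ in (iii) and (iv). In the four cases we take, respectively,

$$\lambda=\omega(r)/13,\qquad Lr/40,\qquad\omega(r)/13,\qquad\sigma(r)/4 .$$

For $\lambda=\omega(r)/13$, Lemma 3.4 and (5) give

$$|\Delta f|\le2\omega(r)\chi(t/r)\chi(s/r)\le\omega(t)+\omega(s),$$

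so $f$ is of type $\omega$. The regularity required in (ii) follows from (a2). That in (iv) follows from (a3), since $\sigma(r)\chi(t/r)\le\sigma(t)$. With Lemma 3.3, this shows that $f$ lies in the stated class. The same is true with any $k\le M$ in place of $M$.

After rescaling, Lemma 3.5 provides indices for which $x=\hat x/r$ satisfies $|x[i_{M-1}]|\le\gamma/2$ with probability at least $1-\eta$. On this event, $m_M(x)\le m_{M-1}(x)\le1/4$. Consider

$$y^\circ=e_{i_1}+\dots+e_{i_{M-1}}+\tfrac14e_{i_M}.$$

Then $ry^\circ\in B_R^+$, $m_j(y^\circ)=1$ for $j<M$, and $m_M(y^\circ)=1/2$. Consequently,

$$h(y^\circ,x)\ge S_M(y^\circ,x)=\tfrac12\big(\tfrac32-m_{M-1}(x)-m_M(x)\big)\ge\tfrac12 . \tag{16}$$

Thus $G_f(\hat x)\ge\lambda/2$, which proves (i)–(iv).

For the last assertion, run $\lfloor N/2\rfloor$ iterations with $D=2R$. Since $D^2/\lfloor N/2\rfloor\le20r^2$, Proposition 3.2 gives a gap of at most $200\,\omega(r)$. In (ii) and (iv), use the moduli $2Lt$ and $2\sigma(t)$. □

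In particular, the rate $O(1/N)$ is attainable on the class of type $\omega$ if and only if $\omega(t)/t^2$ is bounded. Within this scale of assumptions, the Lipschitz-type condition is necessary as well as sufficient.

The hard bifunctions in (iii) and (iv) are Lipschitz continuous, so their sections are subdifferentiable. They satisfy all the hypotheses imposed on bifunctions in [17]. They also have the solution $rx^\circ$, where $x^\circ=e_{i_1}+\dots+e_{i_M}$, because all $q_j(x^\circ)$ vanish. Hence the lower bounds apply to (4), already when $\phi_2=0$ and $A,\varphi,\psi$ are identities.

**Remark 3.7.** Suppose that each $K_t$ consists of at most $m$ points of $C$. Then Theorem 3.6 holds in $\mathbb R^d$ for $d\ge M+64mM^5/\eta$, where $M=N+2$. Indeed, a point of $B_{\sqrt M}$ has at most $64M^3$ coordinates larger than $\gamma/2$ in absolute value. In Step 2 of Lemma 3.5, each seed therefore excludes at most $64mM^4$ indices. Averaging over the unused indices gives one that is excluded with probability at most $\eta/M$.

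The hard bifunction in Theorem 3.6 depends on $N$. At the price of an arbitrarily slowly vanishing factor, one bifunction suffices.

**Corollary 3.8.** *Let $H$ be infinite-dimensional, $\eta\in(0,1)$ and $0<\varepsilon_N\to0$. Consider a method for class (iii) that runs indefinitely and returns $\hat x_N$ after round $N$. There is a single $f$ in this class such that, with probability at least $1-\eta$,*

$$\limsup_{N\to\infty}\frac{G_f(\hat x_N)}{\varepsilon_N\,\omega(R/\sqrt N)}=\infty .$$

*Proof.* We may assume that $\hat x_N\in K_{N+1}$. Choose $N_1<N_2<\cdots$ with $\varepsilon_{N_l}\le16^{-l}$, and put

$$M_l=N_l+2,\qquad r_l=2^{-l}R/\sqrt{M_l},\qquad\lambda_l=2^{-l}\omega(r_l)/13 .$$

Let $f(x,y)=\sum_{l\ge1}\lambda_lh^+_{M_l}(x/r_l,y/r_l)$, where the $l$-th term uses $\gamma=1/(4M_l)$, and different terms take their indices from disjoint infinite sets. The series converges uniformly, and its $l$-th term is of type $2^{-l}\omega$. Thus $f$ belongs to class (iii).

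Choose the indices as in Lemma 3.5. At stage $k$, run the first $k$ rounds on the sum in which every term is truncated after its first $k-1$ indices. Then fix the $k$-th index of each term with $M_l\ge k$, allowing failure probability $\eta2^{-l}/M_l$. The total failure probability is at most $\eta$. Since (14) applies to each term, Step 3 of that proof is unchanged, and it also covers the run on $f$.

Test $\hat x_{N_l}$ against the sum of $r_ly^\circ$ for the $l$-th term and $r_{l'}x^\circ$ for each $l'\ne l$. This point lies in $B_R^+$. The other terms contribute nonnegative values, so (16) and (5) give

$$G_f(\hat x_{N_l})\ge\lambda_l/2\ge8^{-l}\omega(R/\sqrt{N_l})/78 .$$

The ratio in the statement is therefore at least $2^l/78$ at $N=N_l$. □

We now turn to zero-sum games. Let $X,Y$ be nonempty, closed and convex subsets of Hilbert spaces. Let $\Phi\colon X\times Y\to\mathbb R$ be continuous, convex in $x$ and concave in $y$, and put

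$$\mathrm{Gap}(\hat x,\hat y)=\sup_{y\in Y}\Phi(\hat x,y)-\inf_{x\in X}\Phi(x,\hat y).$$

In one round, a method now chooses compact sets $K\subset X$ and $K'\subset Y$, and receives $\Phi$ on $(K\times Y)\cup(X\times K')$. This includes exact best responses and proximal steps for both players.

**Corollary 3.9.** *Let $\Omega$ be a mixed modulus.*

*(i) Suppose that $X,Y$ have diameters at most $D_1,D_2>0$ and that $\Phi$ has mixed modulus $\Omega$. Then $N$ iterations of Algorithm 3.1, applied as in the proof, give*

$$\mathrm{Gap}\le40\,\Omega\big(D_1/\sqrt N,\ D_2/\sqrt N\big).$$

*(ii) Let $X=B^+_{R_1}$ and $Y=B^+_{R_2}$ in an infinite-dimensional space, and let $\eta\in(0,1)$. For every $N$-round method, some $\Phi$ with mixed modulus $\Omega$ satisfies, with probability at least $1-\eta$,*

$$\mathrm{Gap}(\hat x,\hat y)\ge\tfrac1{52}\,\Omega\big(R_1/\sqrt{N+2},\ R_2/\sqrt{N+2}\big).$$

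*(iii) On the sets in (ii), the optimal gap for functions that are $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $y$ has order $\min\{L_1R_1,L_2R_2\}/\sqrt N$.*

*Proof.* (i) Give $X\times Y$ the squared norm $\|x\|^2/D_1^2+\|y\|^2/D_2^2$, so that its diameter is at most $\sqrt2$. The bifunction

$$f((x,y),(x',y'))=\Phi(x',y)-\Phi(x,y')$$

belongs to $\mathcal M(X\times Y)$, and $G_f=\mathrm{Gap}$. At three points $(x,y),(x',y'),(x'',y'')$, the left side of (6) equals

$$\Delta\Phi(x'',x';y,y')+\Delta\Phi(x',x;y'',y').$$

Bounding both distances in (6) by the larger one shows that $f$ is of type $2\Omega(D_1t,D_2t)$. Proposition 3.2 gives the claim.

(ii) Put $M=N+2$, $r_i=R_i/\sqrt M$ and

$$\Phi(x,y)=\lambda h_M^+(y/r_2,x/r_1),\qquad\lambda=\Omega(r_1,r_2)/26 .$$

Since $\Omega(t,s)\ge\Omega(r_1,r_2)\chi(t/r_1)\chi(s/r_2)$, Lemma 3.4 shows that $\Phi$ has mixed modulus $\Omega$. Since $h_M^+$ is skew, $\Phi$ is convex–concave, and a round for $\Phi$ is simulated by the round $r_1^{-1}K\cup r_2^{-1}K'$ for $h_M^+$. Lemma 3.5 and (16) give $\sup_y\Phi(\hat x,y)\ge\lambda/2$ with the required probability. Also $\inf_x\Phi(x,\hat y)\le\Phi(r_1\hat y/r_2,\hat y)=0$.

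(iii) Use (i) with $\Omega(t,s)=2\min\{L_1t,L_2s\}$. For the lower bound, repeat (ii) with $\lambda=\min\{L_1r_1,L_2r_2\}/4$ and use (a3). □

Many algorithms treat the resolvent (7) as a single step. The next result gives its cost when (3) fails.

**Corollary 3.10.** *Let $\omega(t)=ct^p$ with $0<p<2$. Let $\mu,\delta>0$, and put $T=\big(c/(\mu\delta^{2-p})\big)^{2/p}$.*

*(i) Let $f\in\mathcal M(C)$ be of type $\omega$, with $\operatorname{diam}C\le D$ and $\delta<D$. Given $c$ and $p$, the resolvent can be found to within distance $\delta$ in $O_p(T+\lceil\log_2(D/\delta)\rceil)$ rounds.*

*(ii) Let $C=B_R$ in an infinite-dimensional space, $v=0$, $\delta\le R/12$ and $\eta\in(0,1)$. If $1\le N\le3328^{-2/p}T$, then every $N$-round method misses the resolvent of some $f\in\mathcal M(H)$ of type $\omega$ by more than $\delta$, with probability at least $1-\eta$.*

*Proof.* Let $z$ be the resolvent, and put $g(x,y)=f(x,y)+\frac\mu2(\|y-v\|^2-\|x-v\|^2)$. Then $g\in\mathcal M(C)$ is of type $\omega$, and (7) gives

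$$g(z,y)\ge\tfrac\mu2\|y-z\|^2,\quad\forall y\in C. \tag{17}$$

(i) Suppose that $u\in C$ and $\|u-z\|\le d$. Apply Algorithm 3.1 to $g$ on $C\cap(u+B_d)$ for $\lceil(320c/(\mu d^{2-p}))^{2/p}\rceil$ iterations. By Proposition 3.2, the output has gap at most $\mu d^2/8$. By (17), it lies within $d/2$ of $z$. Repeat this for $d=D,D/2,\dots$ while $d>\delta$, and sum the geometric series.

(ii) Let $M=2N$, $r=8\delta/\sqrt N$, $\lambda=\omega(r)/13$ and $f(x,y)=\lambda h_M(x/r,y/r)$. The bound on $N$ gives $\lambda\ge256\mu\delta^2$. Also $\|rx^\circ\|^2=128\delta^2\le R^2$. From (10), $h_M(x,x^\circ)\le-(1-m_M(x))^2$. Since $g(z,rx^\circ)\ge0$, we obtain

$$\lambda\big(1-m_M(z/r)\big)^2\le64\mu\delta^2 .$$

Hence $m_M(z/r)\ge1/2$, and $z[i_j]\ge r/4$ for every $j$. With the indices from Lemma 3.5, $|\hat x[i_j]|\le r/16$ for $N<j\le2N$, with probability at least $1-\eta$. On this event, $\|\hat x-z\|\ge3r\sqrt N/16>\delta$. □

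Problem (7) is strongly monotone. Thus strong monotonicity does not give a uniform linear rate on any of these classes.

Finally, we return to (4) without the fixed point constraints. Let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets of diameters at most $D_1,D_2>0$, and let $A\colon H_1\to H_2$ be bounded and linear.

**Corollary 3.11.** *Let $\phi_1\in\mathcal M(C)$ and $\phi_2\in\mathcal M(Q)$ be concave in the first variable, with mixed moduli $\Omega_1,\Omega_2$. Suppose that some $x^*\in\mathrm{Ep}(C,\phi_1)$ satisfies $Ax^*\in\mathrm{Ep}(Q,\phi_2)$. Without knowing $\Omega_1$, $\Omega_2$ or $\|A\|$, one can find in $N$ iterations a pair $(x,w)\in C\times Q$ such that*

$$G_{\phi_1}(x)+G_{\phi_2}(w)+\|Ax-w\|\le100\sum_{i=1}^2\Omega_i\Big(\frac{D_i}{\sqrt N},\frac{D_i}{\sqrt N}\Big)+\frac{200(\|A\|D_1+D_2)}N .$$

*In infinite dimensions, neither term containing $\Omega_i$ can be improved in general by more than an absolute factor, even if sections in both variables are available.*

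*Proof.* Let $U$ be the closed unit ball of $H_2$. On $(C\times Q)\times(C\times Q\times U)$, consider the convex–concave function

$$\Phi\big((x,w),(y,v,\xi)\big)=\phi_1(y,x)+\phi_2(v,w)+\langle\xi,Ax-w\rangle .$$

Its supremum over $(y,v,\xi)$ is the left side of the asserted inequality. By monotonicity, $\Phi((x^*,Ax^*),\cdot)\le0$. Hence that left side is at most the gap of the game.

Divide the norms on $C,Q,U$ by $D_1,D_2,2$, respectively. The two strategy sets then have diameters at most $\sqrt2$ and $\sqrt3$, and $\Phi$ has mixed modulus

$$\Omega_1(D_1s,D_1t)+\Omega_2(D_2s,D_2t)+2(\|A\|D_1+D_2)ts .$$

Apply Corollary 3.9(i), noting that $40\sqrt6<100$. Each subproblem separates into convex programs involving one section of one bifunction, and an explicit step in $\xi$.

For optimality, take $C=Q=B_R^+$ and $A=I$. Let one bifunction be zero, and let $\phi_i(x,y)=\Omega_i(r,r)h_M^+(x/r,y/r)/26$ be the other, with $M=N+2$ and $r=R/\sqrt M$. As in Corollary 3.9(ii), its gap at the output is at least $\Omega_i(r,r)/52$, with probability arbitrarily close to one. □

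## 4. Conclusions

For monotone equilibrium problems on bounded sets, the optimal dimension-free dual gap after $N$ rounds is determined by the modulus in (6) at the single scale $R/\sqrt N$. Linesearches, exact subproblems, parallel queries and randomization cannot improve this order, and a self-adaptive extragradient method attains it without knowing the modulus. The same construction gives sharp bounds for zero-sum games and resolvents.

The lower bounds apply to the general split problem (4). Our upper bound for that problem requires monotone bifunctions that are concave in the first variable, and it does not cover fixed point constraints. For games, we leave open whether the lower bound also holds on full balls.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, New York, 2011.

[2] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123–145.

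[3] R. I. Boţ, E. R. Csetnek and M. Sedlmayer, *An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function*, Comput. Optim. Appl., **86**(2023), 925–966.

[4] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

[5] R. Luo, A. Rodomanov and S. U. Stich, *Efficient gradient methods for distributed saddle problems*, arXiv:2605.18604, 2026.

[6] G. Mastroeni, *On auxiliary principle for equilibrium problems*, Pubblicazioni del Dipartimento di Matematica dell'Università di Pisa, **3**(2000), 1244–1258.

[7] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, **10**(1994), 451–463.

[8] A. Nemirovski, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15**(2004), 229–251.

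[9] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[10] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., **185**(2021), 1–35.

[11] T. D. Quoc, L. D. Muu and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57**(2008), 749–776.

[12] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos and V. Cevher, *Universal gradient methods for stochastic convex optimization*, Proceedings of the 41st International Conference on Machine Learning, 2024.

[13] F. Stonyakin, A. Tyurin, A. Gasnikov, P. Dvurechensky et al., *Inexact model: a framework for optimization and variational inequalities*, Optim. Methods Softw., **36**(2021), 1155–1201.

[14] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

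[15] Y. Yao, H. Li and M. Postolache, *Iterative algorithms for split equilibrium problems of monotone operators and fixed point problems of pseudo-contractions*, Optimization, **71**(2022), 2451–2469.

[16] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program., **194**(2022), 901–935.

[17] L. Zheng, A. Gogoasa and T.-C. Yin, *Self-adaptive algorithms for solving split pseudomonotone equilibrium problems and pseudocontractive operators*, Filomat, **39**(2025), 2061–2076.
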